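# On the Conditions for Learning from Exercises

Claude

*Autonomous unpublished manuscript*

## Abstract

Natarajan showed that a problem solver can be learned from unsolved exercises if the sets on which the operators are useful are learnable with one-sided error. We replace this condition by a much weaker one and prove a converse. For a bounded number of operators, it suffices to distinguish positive from negative examples slightly better than chance when a small constant fraction of the negative examples are really positive. If rules may test features of an instance and the learner uses the problem as a black box, this condition is also necessary. For two operators, the best exponent of the solution length in the running time is then $\Theta(1/\rho)$, where $\rho$ is the supremum of the fractions that can be tolerated. We apply the results to linear control rules. Under a standard cryptographic assumption, we also show that learnability in Valiant's sense does not suffice for a black-box learner.

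## 1. Introduction

In [1], Natarajan studied a learner that receives unsolved instances of graded difficulty and must produce an efficient problem solver. His main theorem says that this is possible if the *projections* of the problem, the sets on which the individual operators are useful, belong to a family that is polynomial-time learnable with one-sided error. Such a family is closed under intersection and has polynomial dimension, so it cannot even contain the halfplanes. He left the question of necessary conditions open.

To see the difficulty, consider a student who can do most exercises of $l-1$ steps and meets one of $l$ steps. She tries each first move and attempts to finish. If she finishes, the move was useful. If she does not, the move may have been useless, or it may have led to an exercise she has not mastered. Her negative examples are therefore contaminated by her own earlier errors. The learner of [1] avoids this by using no negative examples. A learner that does use them may multiply its error by a constant at each level, and so appears to lose an exponential factor overall. We show that a constant factor per level costs only polynomial time, and that tolerance of a constant rate of contamination is exactly what is needed.

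The framework was developed further for solved instances in [2], and for exercises in problem reduction in [3, 4]. Training backwards from the goal also underlies policy search by dynamic programming [5], whose error can grow exponentially with the horizon even when the policy class contains an optimal policy [6]. Recent guarantees for curricula [7, 8] assume a teacher who supplies steps, or a reference model that already solves some instances. Minimal supervised oracles for exploration in block MDPs are studied in [9], and a cryptographic separation of exploration from prediction appears in [10]. The closest notion to our condition is reliable learning [11, 12], which asks for nearly optimal error under one-sided noise of every rate. We ask only for a slight advantage at one small rate. We know of no earlier characterization of learning from exercises.

In Section 2 we define the framework and prove the sufficient condition. For any number of operators, it contains the theorem of [1] as a special case. In Section 3 we apply it to linear control rules. In Section 4 we prove the converse, and combine the two directions into our main result. Two lemmas on learning sets are proved in Appendix A.

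## 2. Learning From Exercises

Let $\Sigma=\{0,1\}$. We identify a set with its indicator function, and we let algorithms toss coins of rational bias.

**Defn:** A *problem* $D=(G,O)$ consists of a goal predicate $G$ on $\Sigma^*$ and a set $O$ of $k\ge2$ operators $o:\Sigma^*\to\Sigma^*$, specified by polynomial-time programs. The *distance* $\operatorname{dist}(x)$ is the least number of operator applications that take $x$ to a goal. For $0<\operatorname{dist}(x)<\infty$, the *useful* operators at $x$ are
$$O_x=\{o:\operatorname{dist}(o(x))=\operatorname{dist}(x)-1\}.$$
For other $x$, $O_x$ is empty. The *projection* of $o$ is $U(o)=\{x:o\in O_x\}$.

**Defn:** Let $P$ be an unknown distribution on $\Sigma^*$. The routine EX($l$) draws $x$ from $P$. If $x$ is unsolvable or $\operatorname{dist}(x)<l$, it returns a null symbol. Otherwise it applies uniformly random useful operators until the distance is $l$, and returns the resulting instance.

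A specification may also supply a polynomial-time *feature map* $\phi_o:\Sigma^*\to\Sigma^*$ for each operator. The default is the identity. The *size* of $x$ is the greatest length among $x$ and its features.

**Defn:** A family of sets $F$ *guides* $D$ if there are sets $f_o\in F$ such that, for every non-goal $x$,
$$x\in U(o)\iff \phi_o(x)\in f_o .$$
In particular, $F$ guides $D$ if it contains the projections of $D$, which is the hypothesis in [1].

**Defn:** A *meta-algorithm* for a family of problems $M$ takes an integer $h\ge2$ and the specification of some $D\in M$, and may call EX. For every $P$, with probability at least $1-1/h$, it outputs a randomized program $H$ that fails on a set of $P$-measure at most $1/h$. Here $H$ *fails* on a solvable $x$ if it finds a solution with probability less than $1/2$.

The meta-algorithm must run in time polynomial in $|D|,h,m,n$ and $t(n)$. Here $|D|$ is the length of the specification, $m$ is the largest argument given to EX, $n$ is the largest size of an exercise seen, and $t(n)$ bounds the time of the specified programs on inputs of length at most $n$. The program $H$ must obey a bound of the same form with $\log h$ in place of $h$. (In [1] the bound on $H$ is stated in terms of $t$ alone. We make the dependence on solution length explicit and allow factors of $\log h$.)

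Our condition on $F$ is the following.

**Defn:** An algorithm $W$ *separates $F$ at rate $\rho$ in time $\tau(n)$* if it behaves as follows. It is given $n$ and independent draws from any two distributions $\mu^+,\mu^-$ on strings of length at most $n$ such that
$$\mu^+(f)=1\quad\text{and}\quad\mu^-(f)\le\rho\qquad\text{for some }f\in F.$$
Within $\tau(n)$ steps it outputs a circuit $g$, described by at most $\tau(n)$ bits, with
$$\mathbf E\,[\mu^+(g)-\mu^-(g)]\ge1/\tau(n).$$
We call $\mu^+(g)-\mu^-(g)$ the *advantage* of $g$. The circuit need not represent a member of $F$, and it may err on both sides.

**Theorem 1:** Let $F$ guide every problem in $M$. Then $M$ possesses a meta-algorithm in each of the following cases.

(a) The number of operators is bounded over $M$, and $F$ is separable in polynomial time at some constant rate $\rho>0$.

(b) The number of operators is unrestricted, and for every $q$ the family $F$ is separable at rate $1-1/q$, by one algorithm whose time is polynomial in $n$ and $q$.

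More precisely, let $a\ge2$ be an integer, and let $F$ be separable at rate $1-k^{-3/a}$ in time $\tau$. Then problems with $k$ operators guided by $F$ can be learned from exercises in time
$$\operatorname{poly}(|D|,n,t(n),\tau(n))\cdot(mh)^{O(a)},$$
and $H$ runs in time $2^a\operatorname{poly}(|D|,n,t(n),\tau(n),m,\log h)$. The implied constants are absolute.

**Proof:** Case (a) follows from the last statement with $a=\lceil3\ln k/\rho\rceil$, since $1-k^{-3/a}\le3\ln k/a$. Case (b) follows with $a=3$. For the last statement, put $\alpha=1/a$ and $\rho=1-k^{-3/a}$.

The idea is to score a solver by its success probability raised to the power $\alpha$. Suppose a useful move leads to an instance that the learner cannot solve. This contaminates the data. But EX sometimes takes that move, so its cost has already been counted at the level below, and a learner that avoids it recovers the cost. For small $\alpha$, the amount recovered pays for the useless moves that the contamination prevents us from rejecting. The inequality behind this is
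$$y^\alpha\ge1-\rho(1-y)\qquad(1/k\le y\le1).\tag{1}$$
By concavity it suffices to check the endpoints, and $y=1$ is clear. At $y=1/k$, put $p=k^{-\alpha}$. Then (1) reads $p\ge p^3+(1-p^3)/k$, which is equivalent to $(k-1)(p+p^2)\ge1$. This holds because $p\ge p^2\ge1/k$.

A *rule* $V$ attaches to each operator a list of circuits, called tests. Let $V(x)$ be the set of $o$ for which $\phi_o(x)$ passes all the tests attached to $o$. Given rules $V_1,\dots,V_l$ and a size bound $n$, define the following procedure.

**WALK($x,l$)**

1. If $x$ has size greater than $n$, fail.
2. If $l=0$, succeed if $G(x)=1$ and fail otherwise.
3. If $V_l(x)$ is empty, fail. Otherwise pick $o$ uniformly from $V_l(x)$ and run WALK($o(x),l-1$).

Write $v_l(x)$ for its probability of success.

We also use the procedure CUT of Lemma A. Given a finite set $Z$ and a distribution $\mu$, it either gives up or returns a test that accepts all of $Z$ and rejects $\mu$-mass at least $1/(4\tau)$. It gives up only with a prescribed small probability if $Z\subseteq f$ and $\mu(f)\le\rho$ for some $f\in F$.

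In the algorithm below, the progression through the levels is from [1]. Repeated pruning by one-sided tests is in the spirit of Kalai and Kanade [12]. The sample size $N$ is fixed later.

**Meta-Algorithm A**

*Section 1: estimate the parameters.*

1. For $j=1,2,\dots$, call EX($j+1$) $\lceil8h^2\ln(2^{j+1}h)\rceil$ times. Stop at the first $j$ for which at most a fraction $1/(4h)$ of the answers are non-null, and put $m=j$.
2. Put $\varepsilon=1/(28mh)$ and $\delta=1/(10mh)$.
3. Call each of EX(0), …, EX($m$) $\lceil\varepsilon^{-1}\ln(1/\delta)\rceil$ times. Let $n\ge1$ be the least bound on the sizes seen, and write $\tau=\tau(n)$.

*Section 2: for $l=1,\dots,m$, construct $V_l$.*

4. Draw $x_1,\dots,x_N$ from EX($l$).
5. For each non-null $x_i$ of size at most $n$ and each $o$, run WALK($o(x_i),l-1$) $\lceil\varepsilon^{-2a}\ln(2kN/\delta)\rceil$ times. Let $\hat v_{io}$ be the fraction of successes, and let $S_i=\{o:\hat v_{io}>0\}$.
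6. Let $I$ be the set of $i$ for which $S_i$ is defined and nonempty. For $i\in I$, let $u_i$ be the mean of $\hat v_{io}$ over $S_i$, and let $w_i$ be $u_i^\alpha$ rounded down to a multiple of $\varepsilon$.
7. Start $V_l$ with no tests, and repeat the following round.
   - Call $(i,o)$ *doubtful* if $i\in I$ and $o\in V_l(x_i)\setminus S_i$. Give it weight $w_i/|V_l(x_i)|$. Let $\Lambda_o$ be the total weight of the doubtful pairs with operator $o$.
   - For each $o$ with $\Lambda_o\ge\varepsilon N/k$, call CUT($Z_o,\mu_o$). Here $Z_o=\{\phi_o(x_i):i\in I,\ o\in S_i\}$, and $\mu_o$ is the law of $\phi_o(x_i)$ for a doubtful pair $(i,o)$ drawn in proportion to its weight.
   - If some call returns a test, attach one such test to its operator. Otherwise $V_l$ is complete.

*Section 3: output the solver $H$.* On input $x$, it runs WALK($x,l$) $2^a$ times for each $l=0,\dots,m$, and reports the operators used by the first successful walk.

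We analyze the algorithm in five stages.

**The parameters.** Section 1 stops almost surely, since $P\{j<\operatorname{dist}<\infty\}\to0$. If this probability exceeds $1/(2h)$, Hoeffding's inequality bounds the chance of stopping at $j$ by $2^{-j-1}/h$. Hence, except with probability $1/(2h)$,
$$P\{m<\operatorname{dist}<\infty\}\le1/(2h).\tag{2}$$
Let $P_l(x)$ be the probability that EX($l$) returns the non-null instance $x$. Except with probability $(m+1)\delta$,
$$P_l\{\text{size}>n\}\le\varepsilon\qquad(0\le l\le m).\tag{3}$$

**The pruning.** Fix $l$. A successful walk in Step 5 exhibits a solution of $o(x_i)$ in $l-1$ steps, so $S_i\subseteq O_{x_i}$. Thus $Z_o\subseteq f_o$. Since each test for $o$ accepts $Z_o$, we also have $S_i\subseteq V_l(x_i)$ throughout.

Let $\Psi_o$ be the sum of $w_i$ over the doubtful pairs $(i,o)$. Then $\Lambda_o\le\Psi_o\le k\Lambda_o$. The quantity $\Psi_o$ starts at no more than $N$ and never increases. A test attached to $o$ lowers it by at least $\Lambda_o/(4\tau)\ge\Psi_o/(4k\tau)$, and tests are attached only while $\Psi_o\ge\varepsilon N/k$. So the total number of tests is at most
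$$K=k\lceil4k\tau\ln(k/\varepsilon)+1\rceil.$$
We run CUT with failure probability $\delta/(K+1)$.

Put $y_i=|S_i|/|V_l(x_i)|$ and $y_i^*=|S_i|/|O_{x_i}|$. We claim that, except with probability $\delta$, the completed rule satisfies
$$\rho\sum_{i\in I}w_i(1-y_i)\le\sum_{i\in I}w_i(1-y_i^*)+\varepsilon N.\tag{4}$$

Consider any round. The left side of (4) is $\rho\sum_o\Lambda_o$. Let $\Lambda'_o$ be the weight of the doubtful pairs $(i,o)$ for which $o$ is in fact useful at $x_i$. If there are $q_i$ such operators at $x_i$, then
$$\frac{q_i}{|V_l(x_i)|}\le\frac{q_i}{|S_i|+q_i}\le1-y_i^*.$$
Hence $\sum_o\Lambda'_o\le\sum_iw_i(1-y_i^*)$.

If (4) fails at the start of the round, some $o$ therefore has $\rho\Lambda_o-\Lambda'_o>\varepsilon N/k$. For this operator CUT is called, and $\mu_o(f_o)=\Lambda'_o/\Lambda_o<\rho$. So the round is the last with probability at most $\delta/(K+1)$. There are at most $K+1$ rounds, and the claim follows.

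**The loss on the sample.** For $x$ at distance $l$, define
$$\Delta(x)=\frac1{|O_x|}\sum_{o\in O_x}v_{l-1}(o(x))^\alpha-v_l(x)^\alpha\ \in[-1,1].$$
Let $\Delta'$ agree with $\Delta$ on instances of size at most $n$, and be zero on larger instances and on the null symbol.

By Hoeffding's inequality, except with probability $\delta$, every $\hat v_{io}$ is within $\varepsilon^a$ of $v_{l-1}(o(x_i))$. Recall that $(u+\varepsilon^a)^\alpha\le u^\alpha+\varepsilon$. For $i\notin I$ this gives $\Delta'(x_i)\le\varepsilon$. For $i\in I$, concavity gives
$$\frac1{|O_{x_i}|}\sum_{o\in O_{x_i}}v_{l-1}(o(x_i))^\alpha\le y_i^*u_i^\alpha+\varepsilon\le y_i^*w_i+2\varepsilon.$$
Since $S_i\subseteq V_l(x_i)$, we have $v_l(x_i)\ge y_iu_i-\varepsilon^a$. So by (1),
$$v_l(x_i)^\alpha\ge w_iy_i^\alpha-\varepsilon\ge w_i-\rho w_i(1-y_i)-\varepsilon.$$
Subtracting,
$$\Delta'(x_i)\le\rho w_i(1-y_i)-w_i(1-y_i^*)+3\varepsilon.$$
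By (4), $\sum_{i=1}^N\Delta'(x_i)\le4\varepsilon N$.

**The loss on the distribution.** The rules below level $l$ are fixed before Step 4. Given them, the function $\Delta'$ is determined by $V_l$. By Lemma A and the bound $K$, the rule $V_l$ is described by at most $L=\operatorname{poly}(k,\tau,\log(N/\varepsilon))$ bits. Choose $N=\operatorname{poly}(k,\tau,1/\varepsilon)$ so that
$$N\ge2\varepsilon^{-2}\bigl(L+1+\ln(1/\delta)\bigr).$$
Apply Hoeffding's inequality and a union bound over all descriptions. Except with probability $\delta$, the mean of $\Delta'$ exceeds its sample mean by at most $\varepsilon$. Together with (3), this gives
$$\sum_xP_l(x)\Delta(x)\le6\varepsilon.\tag{5}$$

**Summing over the levels.** Put $e_l(x)=1-v_l(x)^\alpha$, and
$$E_l=\sum_xP_l(x)e_l(x),\qquad R_l=\sum_{\operatorname{dist}(x)=l}P(x)e_l(x).$$
An exercise at distance $l-1$ either is drawn directly from $P$, or comes from an exercise at distance $l$ by a uniformly random useful move. Therefore
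$$\sum_xP_l(x)\frac1{|O_x|}\sum_{o\in O_x}e_{l-1}(o(x))=E_{l-1}-R_{l-1},$$
and (5) says that $E_l-E_{l-1}+R_{l-1}\le6\varepsilon$. We have $R_m\le E_m$, and $E_0\le\varepsilon$ by (3). Summing over $l$,
$$\sum_{l=0}^mR_l\le7m\varepsilon=\frac1{4h}.$$

By Markov's inequality, the instances with $\operatorname{dist}(x)=l\le m$ and $e_l(x)>1/2$ have total $P$-measure at most $1/(2h)$. Every other instance at distance $l\le m$ has $v_l(x)\ge2^{-a}$, so $H$ solves it with probability at least $1-1/e$. With (2), $H$ fails on measure at most $1/h$.

The exceptional events have total probability at most $1/(2h)+(4m+1)\delta\le1/h$. The time bounds follow from the values of $N$, $K$ and $L$, and from the number of walks in Step 5. •

The solved instances of [1] can be used to simulate EX. So Theorem 1 also strengthens the theorem of [1] on learning from solved instances.

## 3. An Application to Linear Control Rules

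Suppose each operator is useful exactly when an unknown linear inequality holds among $d$ integer features of the instance. The theorem of [1] does not cover this family, even for $d=2$.

To see this, consider the points $(i,i^2)$ with $i<2^n$. A halfplane can exclude any one of them and keep the rest, so intersections of halfplanes cut out all $2^{2^n}$ subsets. But a family that is polynomial-time learnable with one-sided error is closed under intersection and induces only $2^{\operatorname{poly}(n)}$ sets on strings of length $O(n)$ [1, Theorem A].

We treat such rules by counting the negative examples needed to learn them.

**Defn:** $F$ is *learnable from $s$ negative examples* if an algorithm with time polynomial in $n,h,s$ does the following for every $f\in F$. It may draw freely from a distribution $\mu^+$ on $f$, and it receives $s$ draws from a distribution $\nu$ on the complement of $f$. Both are arbitrary distributions on strings of length at most $n$. With probability at least $1/2$, it outputs a circuit $g$ with $\mu^+(g)\ge1-1/h$ and $\nu(g)\le1/2$.

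**Corollary 1:** If $F$ is learnable from $s$ negative examples, then problems guided by $F$ can be learned from exercises in time
$$\operatorname{poly}(|D|,n,t(n),m,h,s)\cdot\exp O\!\left(\sqrt{s\,\ln k\,\ln(mh)}\right).$$
This is polynomial whenever $s\ln k=O(\ln(nk))$.

**Proof:** Section 1 of the meta-algorithm does not use $a$. After running it, put
$$a=3+\left\lfloor\sqrt{s\ln k/\ln(mh)}\right\rfloor,\qquad q=k^{3/a}\le k.$$
By Lemma B, $F$ is separable at rate $1-1/q$ in time polynomial in $n$, $s$ and $q^{s+1}$. Both $q^{s+1}$ and $(mh)^{O(a)}$ are within the stated bound, so Theorem 1 applies. The last assertion follows from $\sqrt{XY}\le X+Y$. •

The main theorem of [1] is the case $s=0$.

Now suppose that $F$ has Vapnik–Chervonenkis dimension $O(d)$, and that a member of $F$ consistent with a sample can be found, as a circuit, in polynomial time. By [13], after $O((d/\varepsilon)\ln(2/\varepsilon))$ draws from any distribution, with probability at least $3/4$ every consistent member of $F$ has error at most $\varepsilon$. Applying this to $\mu^+$ with $\varepsilon=1/h$, and to $\nu$ with $\varepsilon=1/2$, gives $s=O(d)$.

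For halfspaces, linear programming finds a consistent member. So with boundedly many operators, linear rules in $O(\log n)$ features can be learned from exercises in polynomial time. Linear rules in $d$ features cost an additional factor of only $\exp O(\sqrt{d\ln(mh)})$.

## 4. A Necessary Condition

A family of sets may happen to contain the projections of only trivial problems. We therefore state the converse for all the problems that $F$ guides. We also restrict how the learner uses the specification.

**Defn:** A *black-box meta-algorithm* for problems with $k$ operators has access to the goal, the operators and the feature maps only by calling them, at unit cost. The same holds for the program $H$ that it outputs. It is given $h$ and bounds $n,m\ge2$. It is promised that all solvable instances have distance at most $m$ and that all exercises have size at most $n$. It must meet the accuracy requirement of Section 2, and both it and $H$ must run in time polynomial in $n,m,h$.

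The meta-algorithm of [1] uses the specification only by calling it. So does that of Theorem 1, whose estimation steps may be omitted when $n$ and $m$ are given.

**Theorem 2:** Suppose the two-operator problems guided by $F$ possess a black-box meta-algorithm $A$. Let $b,c\ge1$ be integers such that, for $h=4$, both $A$ and its output run in time at most $n^cm^b$. Then $F$ is separable in polynomial time at rate $\rho=1/(256b)$.

**Proof:** We build a problem in which each move is a choice between an example from $\mu^+$ and one from $\mu^-$. A run of $r$ choices from $\mu^+$ leads to an easy finish. Since EX sees through all but the contaminated examples, it soon completes such a run. The easy exercises then reveal nothing about $f$, and the learner's experience can be simulated without knowing $f$. A learner that succeeds must have told $\mu^+$ from $\mu^-$.

Let $f\in F$, $\mu^+(f)=1$ and $\rho^*=\mu^-(f)\le\rho$, with all strings of length at most $n$. By increasing $n$, we may assume it exceeds a constant depending on $b$ and $c$. All $o(1)$ terms below are uniform in $f$ and $\mu^\pm$. Put
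$$m=n^c,\qquad T=m^{3b},\qquad r=\lceil40\ln T\rceil,\qquad J=\lceil2^{n/2}\rceil.$$
Then $m>2r$ and $\rho r\le\frac12\ln m$, so
$$(1-\rho^*/2)^r\ge e^{-\rho r}\ge m^{-1/2}.\tag{6}$$

**A random problem.** A *gate* is a triple $(d,j,i)$ with $1\le d\le m$, $0\le j<r$ and $1\le i\le J$. Its *type* is $(d,j)$. The gates are named by distinct, uniformly random $n$-bit strings. There are also *corridor* states $\langle d\rangle$ for $0\le d\le m$, named by the binary numerals for $d$, which are shorter than $n$ bits.

The non-goals are the gates and the states $\langle d\rangle$ with $d\ge1$. At a goal, the operators do nothing and the features are empty. For $d\ge1$, both operators send $\langle d\rangle$ to $\langle d-1\rangle$, and both features equal one fixed draw from $\mu^+$.

Each gate independently receives a fair bit, examples $z^+\sim\mu^+$ and $z^-\sim\mu^-$, and uniform indices $i^+,i^-\in\{1,\dots,J\}$. The bit says which operator is the *plus move*, with feature $z^+$. The other operator is the *minus move*, with feature $z^-$. From a gate of type $(d,j)$:

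- the plus move goes to $(d-1,j+1,i^+)$;
- the minus move goes to $(d-1,0,i^-)$ if $z^-\in f$;
- the minus move goes to $(m,0,i^-)$ if $z^-\notin f$.

A triple $(d',j',i')$ with $d'=0$ or $j'=r$ stands for $\langle d'\rangle$. Let $P$ be uniform on the gates of type $(m,0)$.

No move lowers $d$ by more than one, and some move always lowers it. So $d$ is the distance. A move is useful exactly when its feature lies in $f$. Thus $F$ guides the problem, and the promises on $n$ and $m$ hold.

Consider the following *experiment*. Run $A$ with $h=4$, draw $x$ from EX($m$), run $H$ on $x$, and apply the proposed solution to $x$. Each program is cut off at its time bound, so the experiment makes at most $T$ calls. It reaches a goal with probability at least $\frac34\cdot\frac34\cdot\frac12=\frac9{32}$.

**Passing to a forest.** Draw the data of each gate only when it is first needed, by EX or by the experiment. Each draw from $P$, and each move made for the first time, uses a fresh uniform index. There are at most $T(m+1)$ such selections. Except with probability $O(T^2m^2/J)=o(1)$, none selects a gate met before. Except with probability $O(TmrJ/2^n)=o(1)$, the experiment never submits the name of a gate that it has not been given.

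Up to total variation $o(1)$, the experiment therefore runs in the following *forest model*.

- For $1\le l\le m$, EX($l$) runs a chain for $m-l$ steps from $j=0$. The chain moves from $j$ to $j+1$ with probability $1-\rho^*/2$, and to $0$ otherwise. It is absorbed at $r$. If it is absorbed, EX returns $\langle l\rangle$. Otherwise EX returns a new *root* of type $(l,j)$.
- EX(0) returns $\langle0\rangle$, and EX($l$) is null for $l>m$.
- A move made for the first time from a node creates a new child of the prescribed type, unless the prescription is a corridor state.
- Each new node receives a fresh bit, fresh examples $z^\pm$, and a uniform name among the $n$-bit strings not yet seen.
- Strings that name neither a node nor a corridor state are goals.

In this model the experiment succeeds with probability at least $9/32-o(1)$.

**A simulation without $f$.** For a root of type $(l,j)$ with $j\ge1$, its *spine* consists of the nodes reached from it by $0,1,\dots,r-j-1$ plus moves. For $j=0$ the spine is empty.

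The procedure SIM($\hat\rho$) runs the experiment as in the forest model, with three changes.

1. The chain uses $\hat\rho$ in place of $\rho^*$.
2. If EX($l$) produces a root with $l\le2r$, SIM halts with output 0.
3. The plus move at the last node of a spine returns $\langle l-r+j\rangle$, where $(l,j)$ is the type of the root. Every other move from a node leads to a child. No types are kept for non-roots.

SIM never tests membership in $f$. Call a downward path of $r$ moves *lucky* if none of its moves starts on a spine and at least $3r/4$ of them are plus moves. At the end, SIM outputs 1 if the forest it has created contains a lucky path, and 0 otherwise.

*Claim 1. SIM($\rho^*$) outputs 1 with probability at least $9/32-o(1)$.*

We exclude two events. The first is that change 2 is invoked. Divide the chain into blocks of $r$ steps. By (6), this event has probability at most
$$T(1-m^{-1/2})^{\lfloor m/r\rfloor-2}=o(1).$$

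For the second event, regard each root as carrying an infinite binary tree of independent bits and examples. The event is that some created node begins a path of $r$ moves, explored or not, that has all its features in $f$ and more than $r/4$ minus moves. When a node is created, the data of its subtree are independent of the past. A given pattern with $q$ minus moves has all its features in $f$ with probability $(\rho^*)^q$. Since $\rho\le2^{-8}$, the event has probability at most
$$T\,2^r\rho^{r/4}\le T2^{-r}=o(1).$$

Couple SIM with the forest model by using the same random choices. Suppose that neither event occurs and that the forest experiment succeeds. The two runs agree until some move enters the corridor in the forest model but creates a child in SIM. Such a move must occur, because the test instance is a root with empty spine and its solution leaves its tree. Consider the first such move. There are two cases.

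- *The counter $j$ reaches $r$.* If the path from the root contains a minus move, then the last minus move is followed by $r$ plus moves, all off the spine. If it contains none, the root has $j=0$, since otherwise SIM would also have entered the corridor. Its spine is then empty. Either way the last $r$ moves form a lucky path.
- *The counter $d$ reaches $0$.* The root has $d>2r$, and a move whose feature is outside $f$ resets $d$ to $m>2r$. So the path has at least $2r$ moves, and the last $2r$ have their features in $f$. The last $r$ start at depth at least $r$, and hence off the spine. At most $r/4$ of them are minus moves, as the second event is excluded. They form a lucky path.

This proves Claim 1.

Now let SIM choose $\hat\rho$ uniformly among the multiples of $T^{-3}$ in $[0,1]$. For the multiple nearest to $\rho^*$, the run is within total variation $TmT^{-3}=o(1)$ of SIM($\rho^*$). Hence
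$$\Pr[\text{SIM outputs }1]\ge\frac1{5T^3}.\tag{7}$$

*Claim 2. If the examples $z^-$ are drawn from $\mu^+$ instead, SIM outputs 1 with probability at most $T^{-4}$.*

The two features at a node are now independent of its bit. At a node off the spines, the bit has no other effect until the final test. So these bits may be drawn after the forest is complete. There are at most $T$ nodes, and each ends at most one downward path of $r$ moves. By Hoeffding's inequality, each such path is lucky with probability at most $e^{-r/8}\le T^{-5}$. This proves Claim 2.

**The separator.** We finish with the usual hybrid argument. SIM uses at most $T$ examples $z^-$. The algorithm $W$ picks $i$ uniformly from $\{1,\dots,T\}$. It draws the first $i-1$ of these examples from $\mu^-$ and the last $T-i$ from $\mu^+$, and it fixes all the other random choices of SIM. It outputs the circuit $g$ that, on input $z$, runs SIM with $z$ as the $i$-th example and negates the answer.

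The sum over $i$ telescopes. By (7) and Claim 2,
$$\mathbf E[\mu^+(g)-\mu^-(g)]\ge\frac1T\left(\frac1{5T^3}-\frac1{T^4}\right)\ge\frac1{10T^4}.$$
Since $T$ is polynomial in $n$, so are the time of $W$ and the size of $g$. •

Let $\rho(F)$ be the supremum of the constant rates in $(0,1)$ at which $F$ is separable in polynomial time. Put $\rho(F)=0$ if there are none. We can now state our main result.

**Theorem 3:** For every family of sets $F$, the following are equivalent.

(a) $\rho(F)>0$.

(b) For each fixed $k$, the $k$-operator problems guided by $F$ possess a black-box meta-algorithm.

(c) The two-operator problems guided by $F$ possess a black-box meta-algorithm.

When these hold, the least integer $b\ge1$ for which time $\operatorname{poly}(n,h)\cdot m^b$ is attainable in (c), by both the meta-algorithm and its output, is $\Theta(1/\rho(F))$. The implied constants are absolute.

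**Proof:** Theorem 1 shows that (a) implies (b), and (c) is a special case of (b). Theorem 2 shows that (c) implies (a), and gives $b\ge1/(256\rho(F))$. For the upper bound, apply Theorem 1 with $k=2$ and a separator at rate $\rho(F)/2$, so that $a=O(1/\rho(F))$. •

It is natural to ask whether learnability in the sense of Valiant [14] would have been enough. We use the following parity-with-noise assumption. Let $\sigma\in GF(2)^n$ be a uniform secret. Then no randomized polynomial-time algorithm can distinguish samples $(u,\,u\cdot\sigma+e)$ from uniform strings with non-negligible advantage, where $u$ is uniform and $\Pr[e=1]=1/\log^3n$.

**Corollary 2:** Let $F$ consist of the complements of linear subspaces over $GF(2)$. Then $F$ is polynomial-time learnable from positive and negative examples. Under the assumption above, the two-operator problems guided by $F$ possess no black-box meta-algorithm.

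**Proof:** The complement of the span of the negative examples is a consistent hypothesis, and there are only $2^{O(n^2)}$ subspaces in dimension $n$. So $F$ is learnable.

Take $q=\lceil\log^2n\rceil$ independent secrets as the rows of a matrix $B$. Let $f$ be the complement of $\{(u,Bu)\}$ in $GF(2)^{n+q}$. Let $\mu^+$ be uniform on $f$; it is within $2^{-q}$ of the uniform distribution. Let $\mu^-$ be the law of $(u,Bu+e)$, with independent noise in the $q$ coordinates. Then $\mu^-(f)\le q/\log^3n\to0$.

By a hybrid argument over the rows of $B$, samples from $\mu^-$ are indistinguishable from uniform samples. So every polynomial-time $W$ has negligible expected advantage, on average over $B$. Hence $\rho(F)=0$, and Theorem 3 applies. •

## 5. Conclusion

Learning from exercises does not require learning with one-sided error. For boundedly many operators, it is enough to gain a slight advantage when a small constant fraction of the negative examples are false. For black-box learners this is also necessary, and with two operators the fraction tolerated determines the exponent of the solution length up to a constant factor.

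Two questions remain. Our converse does not cover learners that inspect the text of the specification. And when the number of operators is unbounded, there is a gap between the necessary condition $\rho(F)>0$ and the sufficient condition of Theorem 1(b). Under the former, Theorem 1 gives a polynomial times $(mh)^{O(\log k)}$, and we do not know whether the logarithm can be removed.

## 6. References

[1] Natarajan, B.K., "On Learning from Exercises", Technical Report CMU-RI-TR-89-4, Carnegie Mellon University, 1989; also COLT, 1989.

[2] Tadepalli, P., and Natarajan, B.K., "A Formal Framework for Speedup Learning from Problems and Solutions", Journal of Artificial Intelligence Research, 1996.

[3] Reddy, C., and Tadepalli, P., "Learning Goal-Decomposition Rules Using Exercises", ICML, 1997.

[4] Tadepalli, P., "Learning to Solve Problems from Exercises", Computational Intelligence, 2008.

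[5] Bagnell, J.A., Kakade, S., Ng, A., and Schneider, J., "Policy Search by Dynamic Programming", NIPS, 2003.

[6] Krishnamurthy, A., Li, G., and Sekhari, A., "The Role of Environment Access in Agnostic Reinforcement Learning", COLT, 2025; arXiv:2504.05405.

[7] Rajaraman, N., Huang, A., Dudík, M., Schapire, R., Foster, D., and Krishnamurthy, A., "Learning to Reason with Curriculum I: Provable Benefits of Autocurriculum", arXiv:2603.18325, 2026.

[8] Rajaraman, N., Huang, A., Dudík, M., Schapire, R., Foster, D., and Krishnamurthy, A., "Learning to Reason with Curriculum II: Compositional Generalization", arXiv:2606.27721, 2026.

[9] Rohatgi, D., and Foster, D., "Necessary and Sufficient Oracles: Toward a Computational Taxonomy for Reinforcement Learning", arXiv:2502.08632, 2025.

[10] Golowich, N., Moitra, A., and Rohatgi, D., "Exploration is Harder than Prediction: Cryptographically Separating Reinforcement Learning from Supervised Learning", arXiv:2404.03774, 2024.

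[11] Kalai, A., Kanade, V., and Mansour, Y., "Reliable Agnostic Learning", Journal of Computer and System Sciences, 2012.

[12] Kalai, A., and Kanade, V., "Efficient Learning with Arbitrary Covariate Shift", ALT, 2021; arXiv:2102.07802.

[13] Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M., "Learnability and the Vapnik-Chervonenkis Dimension", Journal of the ACM, 1989.

[14] Valiant, L.G., "A Theory of the Learnable", Communications of the ACM, 1984.

[15] Freund, Y., and Schapire, R., "Game Theory, On-line Prediction and Boosting", COLT, 1996.

[16] Kearns, M., and Li, M., "Learning in the Presence of Malicious Errors", SIAM Journal on Computing, 1993.

## Appendix A

We prove the two lemmas on sets used above. The first is boosting by multiplicative weights [15]. Only the positive examples are reweighted, so the rate of contamination does not change.

**Lemma A:** Let $W$ separate $F$ at rate $\rho$ in time $\tau=\tau(n)$. There is a procedure CUT that takes a finite set $Z$, an explicitly listed rational distribution $\mu$, both on strings of length at most $n$, and a number $\delta'>0$, and has the following properties.

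(a) It runs in time polynomial in the length of its input, $\tau$ and $\log(1/\delta')$.

(b) It either gives up or returns a test $C$ with $Z\subseteq C$ and $\mu(C)\le1-1/(4\tau)$. The test is described by $O(\tau^3\log(|Z|+2))$ bits.

(c) If $Z\subseteq f$ and $\mu(f)\le\rho$ for some $f\in F$, it gives up with probability at most $\delta'$.

**Proof:** If $Z$ is empty, return the test that rejects everything. Otherwise put $\gamma=1/(2\tau)$, $\eta=\gamma/4$ and $R=\lceil\eta^{-2}\ln(2|Z|)\rceil$. Give each $z\in Z$ weight 1.

In round $j=1,\dots,R$, let $\nu_j$ be the normalized weights. Run $W$ on $(\nu_j,\mu)$, for at most $\tau$ steps each time, until it yields a circuit $g_j$ with
$$\nu_j(g_j)-\mu(g_j)\ge\gamma.$$
This condition can be checked exactly. Give up after $\lceil\gamma^{-1}\ln(R/\delta')\rceil$ failures in one round. Otherwise multiply the weight of each $z$ with $g_j(z)=1$ by $1-\eta$.

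Under the hypothesis of (c), the advantage is at most 1 and has mean at least $2\gamma$. So each attempt succeeds with probability at least $\gamma$. This proves (c), and (a) is clear.

For (b), compare the final weight of any $z\in Z$ with the total weight:
$$(1-\eta)^{\sum_jg_j(z)}\le|Z|\exp\Bigl(-\eta\sum_j\nu_j(g_j)\Bigr).$$
Let $\bar g=\frac1R\sum_jg_j$. Using $-\ln(1-\eta)\le\eta(1+\eta)$, we obtain
$$\bar g(z)\ge\frac1R\sum_j\nu_j(g_j)-2\eta\ge\mathbf E_\mu\bar g+\gamma/2.$$
Put $\lambda=\min_{z\in Z}\bar g(z)\in(0,1]$, and return $C=\{z:\bar g(z)\ge\lambda\}$. Then $Z\subseteq C$. By Markov's inequality,
$$\mu(C)\le(\lambda-\gamma/2)/\lambda\le1-1/(4\tau).$$
The test is described by $R$ circuits and a threshold. •

The second lemma waits for an uncontaminated sample, a device used by Kearns and Li [16].

**Lemma B:** If $F$ is learnable from $s$ negative examples, then for every $q>1$ it is separable at rate $1-1/q$ in time polynomial in $n$, $s$ and $q^{s+1}$.

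**Proof:** Run the learner with $h=\lceil4q\rceil$, cutting it off at its time bound, and draw its negative examples from $\mu^-$. With probability at least $q^{-s}$ they all lie outside $f$. Given this, they are independent draws from $\mu^-$ conditioned on the complement of $f$, which has $\mu^-$-mass at least $1/q$. So with probability at least $q^{-s}/2$,
$$\mu^+(g)\ge1-\frac1{4q}\qquad\text{and}\qquad\mu^-(g)\le1-\frac1{2q},$$
and the advantage of $g$ is at least $1/(4q)$.

Repeat this $\lceil2q^s\ln(64q)\rceil$ times. Using fresh examples, estimate all the advantages to within $1/(16q)$, with total failure probability at most $1/(64q)$. Output the circuit with the best estimate. Except with probability $1/(32q)$, its advantage is at least $1/(8q)$. An advantage is never below $-1$, so the expected advantage is at least $1/(16q)$. •
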